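# Design-based Inference in Difference-In-Differences Settings with Staggered Adoption and Arbitrary Adoption Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns inference for the Difference-In-Differences estimator when $N$ units adopt a treatment at $K$ distinct dates. Athey and Imbens (2018) gave a conservative variance estimator for completely random adoption dates. Here each unit has its own unknown adoption probabilities, which may depend on its potential outcomes and need not satisfy any overlap condition. I show that their variance estimator and the clustered variance estimator remain conservative up to an explicit finite sample remainder, whose order cannot be improved. For bounded outcomes and nondegenerate designs, the usual confidence intervals are uniformly asymptotically valid for the mean of the estimator if $K=o(\sqrt N)$. This threshold is sharp.

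## 1. Introduction

This paper studies panels in which units adopt a treatment at different dates and then stay treated. The analysis is design-based: potential outcomes are fixed and adoption dates are random. Athey and Imbens (2018), henceforth AI, derive the mean and variance of the Difference-In-Differences (DID) estimator in this setting and give a conservative variance estimator (their Theorems 1–3). All three results assume that every unit is equally likely to receive any given date. DID, however, is mostly used when early and late adopters are thought to differ.

I replace that assumption by a model in which units draw their dates independently from arbitrary unit-specific distributions, conditional on the cohort sizes. The main result is that the bias of the AI variance estimator is never below $-4K(K-1)b^2$, where $b$ is the largest centered contribution of one unit to the estimator. Typically $b$ and the variance are both of order $1/N$, so the remainder is negligible when $K=o(\sqrt N)$. I also bound the coverage error of the usual intervals. Examples show that the remainder is within a factor of four of the best possible, and that coverage can fail once $K$ is of order $\sqrt N$. A secondary result removes the restriction on $K$ when the odds of adoption are bounded, and has Theorem 3 of AI as an exact special case.

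The closest work is Rambachan and Roth (2022), whose assignment model I extend to several dates. Building on Hájek (1964), they prove asymptotic conservativeness for a binary treatment with unknown probabilities. I am not aware of a corresponding result for three or more cohorts, where Hájek's approximation does not apply. Roth and Sant'Anna (2023) improve the efficiency of estimators for staggered designs, and Aronow, Green and Lee (2014) and Gao, Ge and Qian (2024) sharpen variance bounds, all under complete randomization. Shaikh and Toulis (2021) test sharp nulls under a proportional hazards model for adoption. Gaussian limits for weighted permutations with a fixed block structure are studied by Ottolini and Starr (2026) and Duan, Lyu and Powell (2026). The main bounds here are uniform over all adoption probabilities, including zeros.

## 2. Set Up

There are $N$ units and $T$ periods. The fixed number $Y_{it}(a)$ is the outcome of unit $i$ in period $t$ if it adopts at date $a\in\{1,\dots,T,\infty\}$, where $\infty$ means never. We observe the date $A_i$ and the outcomes $Y_{it}=Y_{it}(A_i)$. Let $\mathbb A$ be the set of $K\ge2$ dates that occur, and let $N_a\geq1$ be the size of cohort $a$.

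Let $W_{it}=\mathbf 1_{A_i\le t}$, and let $\dot W_{it}=W_{it}-\overline W_{i\cdot}-\overline W_{\cdot t}+\overline W$ be its residual after removing unit and period means. Given the cohort sizes, $\dot W_{it}=g(t,A_i)$ for a fixed function $g$, and $D=\sum_{i,t}\dot W_{it}^2$ is fixed. I assume $D>0$.

The DID estimator is the coefficient on $W_{it}$ in the regression of $Y_{it}$ on $W_{it}$ and on unit and period effects:
$$\hat\tau=\sum_{i=1}^N Z_i(A_i),\qquad Z_i(a)=\frac1D\sum_{t=1}^T g(t,a)Y_{it}(a).$$
The AI weights are $\gamma_{t,a}=N_ag(t,a)/D$. They satisfy $\sum_t\gamma_{t,a}=\sum_a\gamma_{t,a}=0$ and $\sum_t\sum_{a\le t}\gamma_{t,a}=1$.

## 3. Assumptions

### 3.1 The Design Assumption

**Assumption 1 (Arbitrary Adoption Probabilities).** There are numbers $p_{ia}\ge0$ such that, over assignments with cohort sizes $(N_a)$,
$$\mathrm{pr}(A_1=a_1,\dots,A_N=a_N)\ \propto\ \prod_{i=1}^Np_{ia_i}.$$

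This holds, conditional on the cohort sizes, whenever $A_i$ is a function of fixed characteristics and of a shock that is independent across units. Those characteristics may include all potential outcomes. AI's assumption is the case where $p_{ia}$ does not depend on $i$. Write $q_{ia}=\mathrm{pr}(A_i=a)$, so that $\sum_iq_{ia}=N_a$.

### 3.2 Restrictions on the Potential Outcomes

The next two assumptions are used only to interpret $\mathbb E[\hat\tau]$.

**Assumption 2 (No Anticipation).** $Y_{it}(a)=Y_{it}(\infty)$ whenever $a>t$.

**Assumption 3 (Common Trends).** There are constants $\alpha_a,\beta_t$ such that $N_a^{-1}\sum_iq_{ia}Y_{it}(\infty)=\alpha_a+\beta_t$.

Assumption 3 is automatic under AI's design. It also allows selection on unit effects and on treatment effects.

### 3.3 An Auxiliary Assumption

The last assumption, in the style of Rosenbaum (2002), is used only in Theorem 3(iii).

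**Assumption 4 (Bounded Odds).** All $p_{ia}$ are positive, and $p_{ia}p_{ja'}\le\Gamma\, p_{ia'}p_{ja}$ for all $i,j,a,a'$.

AI's design is the case $\Gamma=1$.

## 4. The DID Estimator under Selection: Interpretation and Inference

### 4.1 The Interpretation of the Estimator

Let $\tau_{t,a}=N_a^{-1}\sum_iq_{ia}\{Y_{it}(a)-Y_{it}(\infty)\}$ be the expected average effect in period $t$ among units adopting at $a$.

**Theorem 1.** *Under Assumption 1,*
$$\mathbb E[\hat\tau]=\sum_{t,a}\gamma_{t,a}\tau_{t,a}+\sum_{t,a}\frac{\gamma_{t,a}}{N_a}\sum_iq_{ia}Y_{it}(\infty).$$
*Under Assumptions 1–3, $\mathbb E[\hat\tau]=\sum_t\sum_{a\le t}\gamma_{t,a}\tau_{t,a}$.*

**Comment 1.** This is the multi-cohort form of the bias formula of Rambachan and Roth, and I claim no novelty for it. It identifies the quantity that the intervals below cover. □

### 4.2 The Randomization Variance

Center the contributions within cohorts:
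$$f_{ia}=Z_i(a)-\frac1{N_a}\sum_jq_{ja}Z_j(a),\qquad\text{so that}\qquad \hat\tau-\mathbb E[\hat\tau]=\sum_if_{iA_i}.$$
Define
$$Q_a=\sum_iq_{ia}f_{ia}^2,\qquad Q=\sum_aQ_a,\qquad H=\sum_i\Big(\sum_aq_{ia}f_{ia}\Big)^2,\qquad b=\max_{i,a:\,q_{ia}>0}|f_{ia}|.$$
Under complete randomization, AI's exact variance equals $\frac N{N-1}(Q-H)$ and their upper bound equals $\frac N{N-1}Q$.

**Theorem 2.** *Under Assumption 1,*
$$\mathbb V(\hat\tau)\le Q-H+4K(K-1)b^2\qquad\text{and}\qquad\mathbb V(\hat\tau)\le K(Q-H).$$

**Comment 2.** The variance would be $Q-H$ if the dates were independent with marginals $q_{ia}$. Fixing the cohort sizes can induce positive dependence, because moving one unit may force a chain of others to move. The first bound limits the total effect of all such chains, however many units there are. □

### 4.3 Estimating the Randomization Variance

Let $Z_i=Z_i(A_i)$, with mean $\overline Z_a$ in cohort $a$, and let $\hat\varepsilon_{it}$ be the regression residuals. The AI estimator and the clustered estimator of Liang and Zeger (1986) are
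$$\widehat{\mathbb V}_{\rm did}=\sum_a\frac{N_a}{N_a-1}\sum_{i:A_i=a}(Z_i-\overline Z_a)^2,\qquad\widehat{\mathbb V}_{\rm LZ}=\frac1{D^2}\sum_i\Big(\sum_t\dot W_{it}\hat\varepsilon_{it}\Big)^2 .$$
Statements about $\widehat{\mathbb V}_{\rm did}$ presume that all $N_a\ge2$. Statements about $\widehat{\mathbb V}_{\rm LZ}$ allow cohorts of one unit.

**Theorem 3.** *Under Assumption 1:*

*(i) $\mathbb E[\widehat{\mathbb V}_{\rm did}]\ge Q$, and hence*
$$\mathbb E[\widehat{\mathbb V}_{\rm did}]\ \ge\ \max\big\{\mathbb V(\hat\tau)-4K(K-1)b^2,\ \ \mathbb V(\hat\tau)/K\big\}.$$

*(ii) $\mathbb E[\widehat{\mathbb V}_{\rm LZ}]\ge\mathbb V(\hat\tau)-4K^2b^2$.*

*(iii) If Assumption 4 also holds, then for every $K$,*
$$\mathbb E[\widehat{\mathbb V}_{\rm did}]\ge\Big(1-\frac{220\,\Gamma^4(\Gamma-1)}N\Big)\mathbb V(\hat\tau).$$

**Comment 3.** Setting $\Gamma=1$ in (iii) gives Theorem 3 of AI. If the outcomes have a known range, then $b$ has a known bound $\bar b$. In that case $\widehat{\mathbb V}_{\rm did}+4K(K-1)\bar b^2$ is feasible and exactly conservative for all adoption probabilities. □

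### 4.4 Confidence Intervals

For $\alpha\in(0,1)$, let $z$ be the $1-\alpha/2$ quantile of the standard normal distribution function $\Phi$.

**Theorem 4.** *Let Assumption 1 hold with $Q>0$, and let $\widehat{\mathbb V}$ be $\widehat{\mathbb V}_{\rm did}$ or $\widehat{\mathbb V}_{\rm LZ}$. Then*
$$\mathrm{pr}\Big(|\hat\tau-\mathbb E[\hat\tau]|\le z\,\widehat{\mathbb V}^{1/2}\Big)\ \ge\ 1-\alpha-C_\alpha\frac{Kb}{\sqrt Q},$$
*where $C_\alpha$ depends only on $\alpha$.*

Call a sequence of populations *regular* if the potential outcomes are uniformly bounded and $D/(NT)$ and $NQ$ are bounded away from zero. Since $|g|\le2$, this gives $b=O(1/N)$. The shortfall in coverage is then $O(K/\sqrt N)$. The constant in the proof is very large, so the theorem supplies a rate and not a usable numerical correction.

**Example.** With $T=2$ and $\mathbb A=\{2,\infty\}$, $\hat\tau$ is a difference in means of first differences. Rambachan and Roth (2022) obtain coverage here from three conditions, their Assumptions 2–4. These are $\sum_iq_{i2}(1-q_{i2})\to\infty$, a Lindeberg condition, and $\max_if_{ia}^2/Q_a\to0$ for both groups. By Theorem 4 the last condition alone suffices. □

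**Comment 4.** Apart from the statements about $\widehat{\mathbb V}_{\rm LZ}$, Theorems 2–4 do not use the form of $g$. They apply to any linear combination of cohort-period means with weights determined by the cohort sizes. This includes the estimator of Callaway and Sant'Anna (2021) without covariates. □

## 5. Some Worst-Case Designs

The dependence on $K$ in these results is necessary, even when the estimand is causal.

**Theorem 5.** *Among populations satisfying Assumptions 1–3, with $K$ cohorts of common size $n\geq2$, the following hold.*

*(i) For every $K\ge2$ and $n\ge2$ there is a population with $b>0$ and*
$$\mathbb V(\hat\tau)=\mathbb E[\widehat{\mathbb V}_{\rm did}]+K(K-1)b^2=K\,\mathbb E[\widehat{\mathbb V}_{\rm did}].$$

*(ii) Let $N=nK\to\infty$ with $K$ even and $K^2/N\to c\in(0,\infty]$. There is a regular sequence along which the coverage of both intervals in Theorem 4 has limit superior at most*
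$$\Phi(z-\sqrt c/2)-\Phi(-z-\sqrt c/2)<1-\alpha .$$
*If $c=\infty$, the coverage tends to zero.*

Thus the factor $K$ in Theorem 3(i) is exact, the additive remainder is within a factor of four of optimal, and the threshold $K=o(\sqrt N)$ is sharp. Both designs link the cohorts in a ring through a few units that must all move together.

## 6. Conclusion

The standard variance estimators for staggered DID do not require completely random adoption dates. With $o(\sqrt N)$ cohorts they support valid large sample inference under arbitrary unit-specific adoption probabilities. With more cohorts they can fail. Selection can still bias the point estimate, and ruling that out requires a condition such as Assumption 3. I do not know whether the constant 4 in Theorem 2 can be lowered to 1.

## Appendix

**Proof of Theorem 1.** We have $\mathbb E[\hat\tau]=\sum_{t,a}\gamma_{t,a}N_a^{-1}\sum_iq_{ia}Y_{it}(a)$. Adding and subtracting $Y_{it}(\infty)$ gives the first claim. Assumption 3 removes the second sum because $\gamma$ has zero row and column sums. Assumption 2 gives $\tau_{t,a}=0$ for $a>t$. □

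The next lemma is the main step. Its pairing of edges at vertices is a standard device for counting Eulerian orientations (Schrijver, 1983).

Consider a multigraph on $K$ vertices with even degrees and no self-loops. Each edge has a value of absolute size $|\delta_e|\le\Delta$, which changes sign when the edge is reversed. An orientation is *balanced* if in-degree equals out-degree at every vertex. Let $X$ be the sum of the values under a uniformly random balanced orientation.

**Lemma A.1.** $\mathbb E[X^2]\le\sum_e\delta_e^2+2K(K-1)\Delta^2$.

**Proof.** *Step 1: circuits and pieces.* At each vertex choose, independently, a uniform bijection from incoming to outgoing edges. Every balanced orientation admits the same number of choices, so the resulting configuration is uniformly distributed. The bijections link the edges into directed closed trails, called circuits. Ignoring directions, each bijection is a *pairing* of the edges at its vertex.

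For a set $R$ of vertices, cut the circuits at every passage through $R$. This leaves *pieces*: trails with ends in $R$ and interior outside $R$, and circuits that avoid $R$. As undirected objects, the pieces are determined by the pairings outside $R$. Given those pairings, the directions of the pieces are uniform subject to balance on $R$.

Let $M(R)$ be the sum of the squared total values of the pieces. When $R$ contains all vertices, $M(R)=\sum_e\delta_e^2$. When $R=\emptyset$ the directions are independent, so $\mathbb E[M(\emptyset)]=\mathbb E[X^2]$.

*Step 2: removing one vertex.* Fix $v\in R$. Call a piece an *arm* if exactly one of its ends is $v$, and a *return* if both are. Passing to $R\setminus v$ glues these pieces together. Each newly formed piece is either a circuit of returns, or an incoming arm followed by zero or more returns and an outgoing arm. So $M(R\setminus v)-M(R)$ is the sum, over ordered pairs of distinct pieces glued into the same new piece, of the products of their values.

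Reverse one return, exchanging its two end edges in the pairing at $v$. This is a bijection on configurations. It keeps the pairings outside $R$, the grouping into new pieces, and all other directions. Products involving a return therefore have mean zero.

Suppose there are $d>0$ arms. Let $x_k$ be the value of arm $k$ traversed toward $v$. Let $\epsilon_k=1$ if the arm is incoming and $\epsilon_k=-1$ otherwise. Exactly $d/2$ arms are incoming. Given everything except the bijection at $v$, the induced matching of incoming to outgoing arms is uniform, by symmetry among the outgoing arms.

Hence arms $k$ and $l$ are glued with probability $(1-\epsilon_k\epsilon_l)/d$, and in that case their product is $-x_kx_l$. Reading expressions as zero when $d=0$,
$$\mathbb E[M(R\setminus v)-M(R)]=\mathbb E\Big[\frac1d\sum_{k\ne l}x_kx_l(\epsilon_k\epsilon_l-1)\Big].\tag{A.1}$$

*Step 3: averaging within arms.* Let $\mathcal P$ be the partition of the edges into the edge sets of the pieces. It determines the ends of each piece, and so the balance constraints on $R$. Given $\mathcal P$, the order of the edges within each piece can be chosen separately. Thus the arms are conditionally independent of each other and of $\epsilon$. Each is uniform among the trails from $v$ that use exactly its edge set.

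We may therefore replace $x_k$ in (A.1) by $\bar x_k=\mathbb E[x_k\mid\mathcal P]$. Since $\epsilon_k^2=1$, the inner sum becomes
$$\Big(\sum_k\bar x_k\epsilon_k\Big)^2-\Big(\sum_k\bar x_k\Big)^2 .$$

Now condition on the pairings at all vertices other than $v$, which determine $\mathcal P$. Cutting only at $v$ gives *excursions* from $v$ to $v$, whose directions are independent and uniform. An excursion that meets $R\setminus v$ has two distinct arms $k,l$ at its ends, with $\epsilon_k=-\epsilon_l$. Every arm occurs in exactly one such pair. The conditional mean of $(\sum_k\bar x_k\epsilon_k)^2$ is therefore $\sum_{\rm pairs}(\bar x_k-\bar x_l)^2\le2\sum_k\bar x_k^2$. Hence
$$\mathbb E[M(R\setminus v)-M(R)]\le2\,\mathbb E\Big[\frac1d\sum_k\bar x_k^2\Big].\tag{A.2}$$

*Step 4: loop erasure.* Let $n_k$ be the number of distinct vertices other than $v$ on arm $k$. Traverse the arm from $v_0=v$, and let $v_{m+1}$ be the vertex reached just after the last visit to $v_m$. The $v_m$ are distinct. So the arm consists of at most $n_k$ steps $v_m\to v_{m+1}$, separated by closed segments.

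Reversing all the closed segments leaves this decomposition unchanged, so it is an involution on the trails with the given edge set. It negates the values of the closed segments. Therefore $|\bar x_k|\le n_k\Delta$.

*Step 5: a random order of removal.* Remove the vertices in a uniformly random order, independent of the configuration. Consider the step at which $v$ is removed and $j$ vertices remain. If $j=0$ there are no arms. Otherwise, given $v$, the set $R\setminus v$ is a uniform $j$-subset of the other $K-1$ vertices.

Fix the configuration and $v$. Traverse the excursions from $v$ in a uniformly random order, each in a fresh random direction. List the other $K-1$ vertices in order of first visit, with unvisited vertices last. This list does not depend on $R$. Let $J$ be the position in it of the first member of $R\setminus v$.

If $d>0$, the first excursion to meet $R\setminus v$ begins with a uniformly chosen arm $k$, and $n_k\le J$. Thus $\mathbb E[d^{-1}\sum_kn_k^2]\le\mathbb E[J(J+1)]$. Moreover,
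$$\mathbb E[J(J+1)]=2\sum_{m=0}^{K-1-j}(m+1)\frac{\binom{K-1-m}j}{\binom{K-1}j}=2\,\frac{\binom{K+1}{j+2}}{\binom{K-1}j}=\frac{2K(K+1)}{(j+1)(j+2)} .$$
These quantities sum over $j=1,\dots,K-1$ to $K(K-1)$. Summing (A.2) over the removals proves the lemma. □

The next lemma transfers this bound to assignments and records two auxiliary facts. Its proof uses the superposition of two independent copies, familiar from dimer models, and cycle popping (Cartier and Foata, 1969; Wilson, 1996). Zero-free sectors under a bounded number of count constraints were found by Alimohammadi et al. (2021).

I also use Theorem 1.4 of Michelen and Sahasrabudhe (2019). It states that if a random variable in $\{0,\dots,m\}$ has standard deviation $s>0$, and all roots $\zeta$ of its probability generating function satisfy $|\arg\zeta|\ge\theta>0$, then its standardized distribution function is uniformly within $C/(\theta s)$ of $\Phi$. Here $C$ is an absolute constant.

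For a real array $h_{ia}$, write
$$L=\sum_ih_{iA_i},\qquad\nu=\sum_i\mathbb V(h_{iA_i}),\qquad\Delta=\max\{|h_{ia}-h_{ia'}|:q_{ia},q_{ia'}>0\}.$$

**Lemma A.2.** *Under Assumption 1:*

*(i) $\mathbb V(L)\le\nu+K(K-1)\Delta^2$.*

*(ii) $\mathbb V(L)\le K\nu$.*

*(iii) If $\mathbb V(L)>0$, the standardized distribution function of $L$ is uniformly within $CK\Delta/\sqrt{\mathbb V(L)}$ of $\Phi$, for an absolute constant $C$.*

**Proof.** Let $A'$ be an independent copy of $A$. For each $i$ with $A_i\ne A_i'$, draw an edge on the vertex set $\mathbb A$ from $A_i'$ to $A_i$, with value $h_{iA_i}-h_{iA'_i}$. Condition on all the unordered pairs $\{A_i,A_i'\}$.

An orientation gives both copies the required cohort sizes exactly when it is balanced. Its weight $\prod_ip_{iA_i}p_{iA_i'}$ does not depend on the orientation. Hence $L-L'$ is conditionally distributed as $X$ in Lemma A.1, whatever the $p_{ia}$ are. Since $\mathbb E[(L-L')^2]=2\mathbb V(L)$ and $\mathbb E\sum_e\delta_e^2=2\nu$, part (i) follows.

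For (ii), rank the outgoing edges at each vertex uniformly at random. Call a partition of the edges into directed simple cycles *admissible* if the cycles can be listed so that they use each vertex's outgoing edges in order of rank.

There is exactly one admissible partition. For existence, follow first-ranked edges until a cycle $c$ forms, remove it, and repeat. For uniqueness, take any admissible list and its first cycle that shares a vertex with $c$. That cycle must leave the shared vertex by the first-ranked edge, and likewise each later vertex of $c$. So it equals $c$, and induction applies.

Now reverse one cycle of the partition, giving each new outgoing edge the rank of the edge it replaces. The same list remains admissible. This operation is an involution on the equally likely ranked orientations. So, given the undirected partition, the cycles have independent uniform directions.

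Let $\delta(c)$ be the value of cycle $c$, which has at most $K$ edges. By Cauchy–Schwarz, $\mathbb E[X^2]=\mathbb E\sum_c\delta(c)^2\le K\sum_e\delta_e^2$. This proves (ii).

For (iii), the same representation gives
$$\big|\mathbb E[e^{\mathrm i\theta L}]\big|^2=\mathbb E\prod_c\cos(\theta\,\delta(c))>0\qquad\text{for }|\theta|<\pi/(2K\Delta).$$
This also holds for the weights $p_{ia}e^{uh_{ia}}$, for every real $u$. So $\mathbb E[e^{(u+\mathrm i\theta)L}]\ne0$ for such $\theta$. If $h$ is integer valued, apply the quoted theorem to $L-\min L$. For general $h$, apply the integer case to $\lfloor mh\rfloor$, for which $\Delta$ is replaced by at most $m\Delta+1$, and let $m\to\infty$. □

**Proof of Theorem 2.** Apply Lemma A.2 with $h=f$. Then $\nu=Q-H$ and $\Delta\le2b$. □

For the next two lemmas, split cohort $a$ into $N_a$ seats, each with weights $p_{is}=p_{ia}$. Let $\sigma$ be a bijection from units to seats with probability proportional to $\prod_ip_{i\sigma(i)}$. This induces the law in Assumption 1, and $r_{is}=\mathrm{pr}(\sigma(i)=s)=q_{ia}/N_a$. Put $F_a=\sum_{i:A_i=a}f_{ia}$, which has mean zero.

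**Lemma A.3.** *Under Assumption 1, $\mathbb E[F_a^2]\le Q_a$.*

**Proof.** Alexandrov's inequality for permanents (see van Lint, 1981) states that
$$\operatorname{per}(x,y,B)^2\ge\operatorname{per}(x,x,B)\operatorname{per}(y,y,B)$$
for a nonnegative column $x$, a real column $y$, and a nonnegative $N\times(N-2)$ matrix $B$. Take two seats of cohort $a$. Let $x_i=p_{ia}$ and $y_i=p_{ia}f_{ia}$, and let $B$ hold the weights of the other seats.

After division by $\operatorname{per}(x,x,B)^2$, the left side is the squared mean of $f_{ia}$ for the occupant of one seat, which is zero. The right side is the mean product for the two occupants. So all cross terms in $\mathbb E[F_a^2]$ are nonpositive. The squared terms sum to $Q_a$. □

The last lemma uses a contraction argument in the style of Dobrushin.

**Lemma A.4.** *Under Assumptions 1 and 4 with $N\ge3$, we have $q_{ia}\ge N_a/(\Gamma N)$ and*
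$$\mathbb V(L)\le\Big(\frac N{N-1}+\varepsilon\Big)\nu,\qquad\varepsilon=\frac{108\,\Gamma^4(\Gamma-1)}N .$$

**Proof.** A *subsystem* $(I,S)$ of size $n$ consists of $n$ units and $n$ seats, with the analogous law. Conditioning on some matches leaves such a subsystem.

Swapping the seats of $i$ and $j$ maps the pairs $(\sigma,j)$ with $\sigma(i)=s$ and $j\ne i$ bijectively onto the assignments with $\sigma(i)\ne s$. It changes weights by a factor in $[1/\Gamma,\Gamma]$. So for $n\ge2$ every match probability $r$ satisfies
$$\frac1\Gamma\le\frac{(n-1)r}{1-r}\le\Gamma,\qquad\text{and hence}\qquad\frac1{\Gamma n}\le r\le\frac\Gamma n.\tag{A.3}$$
This proves the first claim.

Call two subsystems *neighbors* if they differ by the exchange of one unit or of one seat. For an array $h_{is}$, let $m(I,S)$ be the mean of $\sum_{i\in I}h_{i\sigma(i)}$ in $(I,S)$. For neighbors $(I+i,S)$ and $(I+j,S)$, let $\mu_i$ and $\mu_j$ be the laws of the seats of $i$ and $j$. Their ratio is proportional to $p_{is}/p_{js}$, so their total variation distance is at most $\kappa=1-1/\Gamma$. Also
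$$m(I+i,S)-m(I+j,S)=\mu_i(h_{i\cdot})-\mu_j(h_{j\cdot})+\sum_s(\mu_i-\mu_j)(s)\,m(I,S-s).\tag{A.4}$$
These statements, and Step 1 below, also hold with units and seats interchanged.

*Step 1.* Let $\eta_n$ be the largest total variation distance between the laws of $\sigma(k)$ in two neighbors of size $n$ that both contain $k$. For an exchange of units, (A.4) applied to indicators in row $k$ bounds this distance by $\kappa\eta_{n-1}$.

For an exchange of seats, condition on the occupant of the exchanged seat. It is $k$ with probability at most $\Gamma/n$ in each subsystem, so the distance is at most $2\Gamma/n+\kappa\eta_{n-1}$. Using $\eta_1\le1$ and $n/(n-l)\le l+1$,
$$\eta_n\le\sum_{l=0}^{n-1}\frac{2\Gamma\kappa^l}{n-l}\le\frac{2\Gamma^3}n .$$

Conditioning on the occupant of a seat likewise shows that deleting that seat and one unit other than $k$ changes the law of $\sigma(k)$ by at most $\Gamma/n+\eta_{n-1}\le5\Gamma^3/n$. So in any subsystem of size $N-l$ containing $k$, this law is within $10\Gamma^3l/N$ of $r_{k\cdot}$. (For $l>N/2$ the claim is trivial.)

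*Step 2.* Let $\mathcal H$ be the space of arrays whose $r$-weighted row and column means vanish, with the $r$-weighted inner product. Take $h\in\mathcal H$ with $\max|h|=1$. Let $\omega_n$ be the largest difference in $m$ between neighbors of size $n$, with $\omega_0=0$. By (A.4) and Step 1,
$$\omega_{N-l}\le40\Gamma^3l/N+\kappa\,\omega_{N-l-1},\qquad\text{so}\qquad\omega_{N-2}\le80\Gamma^5/N .$$

*Step 3.* The map $h\mapsto(\mathbb E[L\mid\sigma(i)=s])_{is}$ is self-adjoint on $\mathcal H$, and its quadratic form is $\mathbb V(L)$. Let $h$ be an eigenvector with eigenvalue $\lambda$, scaled so that $h_{is}=1=\max|h|$. Choose $j$ with $h_{js}\le0$. Let $I$ contain all units except $i,j$, and $S$ all seats except $s$. The eigenvalue equation gives
$$(\lambda-1)(h_{is}-h_{js})=m(I+j,S)-m(I+i,S).$$

For each $k\ne j$, the law of $\sigma(j)$ given $\sigma(k)=s$ is within $\kappa\eta_{N-2}$ of $\mu_j$, by Step 1. Since row $j$ has mean zero, $\mu_j(h_{j\cdot})$ is within $2\kappa\eta_{N-2}$ of $-h_{js}r_{js}/(1-r_{js})$. The same holds for $i$. Using (A.3), (A.4) and $h_{is}-h_{js}\ge1$,
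$$\Big|\lambda-\frac N{N-1}\Big|\le\frac{2(\Gamma-1)}{N-1}+4\kappa\eta_{N-2}+\kappa\omega_{N-2}\le\varepsilon .$$

Finally, projecting a general array onto $\mathcal H$ subtracts row and column constants. This leaves $\mathbb V(L)$ unchanged and gives an array of squared norm at most $\nu$. □

**Proof of Theorem 3.** Within cohort $a$, $\sum(Z_i-\overline Z_a)^2=\sum f_{ia}^2-F_a^2/N_a$. Therefore
$$\mathbb E[\widehat{\mathbb V}_{\rm did}]=\sum_a\frac{N_aQ_a-\mathbb E[F_a^2]}{N_a-1}.\tag{A.5}$$
Lemma A.3 and Theorem 2 give (i).

For (ii), we have $D^{-1}\sum_t\dot W_{it}\hat\varepsilon_{it}=Z_i-c_{A_i}$, where
$$c_a=D^{-1}\sum_tg(t,a)\{\overline Y_{\cdot t}+\hat\tau g(t,a)\}$$
and $\overline Y_{\cdot t}$ is the period mean. Hence
$$\widehat{\mathbb V}_{\rm LZ}=\widehat{\mathbb V}_0+\sum_aN_a(\overline Z_a-c_a)^2,\qquad\widehat{\mathbb V}_0=\sum_if_{iA_i}^2-\Lambda,\qquad\Lambda=\sum_a\frac{F_a^2}{N_a}.\tag{A.6}$$
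By Lemma A.3, $\mathbb E[\Lambda]\le\sum_aQ_a/N_a\le Kb^2$. So $\mathbb E[\widehat{\mathbb V}_{\rm LZ}]\ge Q-Kb^2$, and Theorem 2 gives (ii).

For (iii), put $\lambda_0=N/(N-1)$. Lemma A.4 gives $\mathbb V(\hat\tau)\le(\lambda_0+\varepsilon)Q$ and
$$\mathbb E[F_a^2]\le(\lambda_0+\varepsilon)\sum_iq_{ia}(1-q_{ia})f_{ia}^2\le\Big(\frac{N-N_a+\kappa N_a}{N-1}+\varepsilon\Big)Q_a .$$
By (A.5), $\mathbb E[\widehat{\mathbb V}_{\rm did}]\ge(\lambda_0-\varepsilon')Q$, where $\varepsilon'=\varepsilon+2\kappa/(N-1)$. Since $\lambda_0\ge1$ and $\widehat{\mathbb V}_{\rm did}\ge0$, it follows that $\mathbb E[\widehat{\mathbb V}_{\rm did}]\ge(1-\varepsilon-\varepsilon')\mathbb V(\hat\tau)$. Finally, $\varepsilon+\varepsilon'\le220\,\Gamma^4(\Gamma-1)/N$. □

**Proof of Theorem 4.** Rescale so that $Q=1$, and put $\rho=Kb$. By taking $C_\alpha\ge6$ we may assume $\rho\le1/6$. Let $F=\sum_if_{iA_i}$ and $U=\sum_if_{iA_i}^2-1$. Both variance estimators are at least $\widehat{\mathbb V}_0=1+U-\Lambda\ge0$.

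Lemma A.2(ii) gives $\mathbb E[U^2]\le Kb^2\le\rho^2$. Also $\mathbb E[\Lambda]\le\rho^2$. So outside an event of probability at most $2\rho$, we have $|U|\le\sqrt\rho$ and $\Lambda\le\rho$. The inequality $\sqrt{1+x}\ge1+x/2-x^2/2$, valid for $x\ge-1$, then gives
$$\widehat{\mathbb V}^{1/2}\ge1+U/2-3\rho .$$
Outside that event, noncoverage therefore implies $L_+>z(1-3\rho)$ or $L_->z(1-3\rho)$, where $L_\pm=\pm F-zU/2$.

Each $L_\pm$ has mean zero. Up to a constant, it is the sum in Lemma A.2 for the array $h=\pm f-zf^2/2$, and $|h|\le(1+z\rho/2)|f|$ wherever $q_{ia}>0$. By Lemma A.2(i),
$$\mathbb V(L_\pm)\le(1+z\rho/2)^2(1+4\rho^2).$$

If $\mathbb V(L_\pm)\le\alpha z^2/8$, Chebyshev's inequality bounds $\mathrm{pr}(L_\pm>z(1-3\rho))$ by $\alpha/2$. Otherwise Lemma A.2(iii) bounds it by
$$1-\Phi\bigg(\frac{z(1-3\rho)}{(1+z\rho/2)\sqrt{1+4\rho^2}}\bigg)+\frac{2C\rho(1+z\rho/2)}{\sqrt{\alpha z^2/8}}\ \le\ \frac\alpha2+C_\alpha'\rho .$$
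Adding the two tails and the exceptional event completes the proof. □

**Proof of Theorem 5.** Take $\mathbb A=\{1,\dots,K\}$ and $T=2K$. For $t\ge a$,
$$g(t,a)=1-\frac{\min(t,K)}K+\frac{a-(K+1)/2}{2K}.$$
Let $G_a=\sum_{t\ge a}|g(t,a)|>0$ and $G=\min_aG_a$.

Then $G$ is of exact order $K$. If $a\ge3K/4$, the terms with $t>K$ sum to at least $(K-2)/8$. Otherwise, the values $g(t,a)$ for $a\le t\le K$ form an arithmetic progression with step $-1/K$ and more than $K/4$ terms. Also $NG^2/T\le D\le NT$. So $D$ is of exact order $NT$, and $G/D$ is of exact order $1/N$.

Given numbers $y_{ia}\in[-1,1]$, set $Y_{it}(\infty)=0$ and
$$Y_{it}(a)=\mathbf 1_{t\ge a}\;y_{ia}\operatorname{sign}(g(t,a))\,G/G_a .$$
These outcomes are bounded by one and satisfy Assumptions 2 and 3. They give $Z_i(a)=(G/D)y_{ia}$. Below, the $Z_i$ and the quantities built from them are measured in units of $G/D$. Dates are read modulo $K$.

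*(i)* Give each cohort $n-1$ units that belong to it with certainty and have $y=0$. For each $a$, add a unit with equal weight on date $a$, where $y=1$, and date $a+1$, where $y=-1$.

Only two assignments are feasible: all added units take their first date, or all take their second. Thus $\hat\tau=\pm K$ with equal probability, $b=1$, and $\widehat{\mathbb V}_{\rm did}=K$. This proves (i).

*(ii)* We may assume $K\ge4$. For each $k\le K/2$, take $2n-1$ units with equal weight on dates $2k-1$ and $2k$, and set $y_{i,2k-1}=-y_{i,2k}=u_i$. Of these $u_i$, let $n-1$ equal $1$, let $n-1$ equal $-1$, and let one equal $0$. Add a linking unit with equal weight on date $2k$, where $y=1$, and date $2k+1$, where $y=-1$.

Each pair of cohorts has room for exactly one linking unit. So all linking units take their first date or all take their second, with equal probability. Therefore
$$\hat\tau=\pm K/2+\sum_{k\le K/2}\xi_k .$$
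Given the sign, the $\xi_k$ are independent. Each is twice the sum of a simple random sample of $n$ or $n-1$ of the $u_i$. It has mean zero, variance $4n(n-1)/(2n-1)$, and fourth moment $O(n^2)$. Thus $\mathbb E[\hat\tau]=0$. Also $Q=N-K/2-K/(4n)\ge N/2$ in the present units, so the sequence is regular.

Since $|y|\le1$, we have $\widehat{\mathbb V}_0\le N$ and $\widehat{\mathbb V}_{\rm did}\le Nn/(n-1)$. The definition of $c_a$ and the orders of $G$ and $D$ show that $|c_a|$ is at most a constant times $K^{-1}\sum_{a'}|\overline Z_{a'}|$. Lemma A.3 and $|\mathbb E[\overline Z_a]|=1/(2n)$ give $\mathbb E[\overline Z_a^2]\le2/n$. By (A.6), $\widehat{\mathbb V}_{\rm LZ}\le N+O_p(K)$.

If $c<\infty$, both $n$ and $K$ diverge. By Lyapunov's theorem, conditional on the sign, $\hat\tau/\sqrt N$ converges to a normal law with mean $\pm\sqrt c/2$ and variance one. Both variance estimators are at most $N(1+o_p(1))$, which gives the stated bound.

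If $c=\infty$, then $|\hat\tau|/\sqrt N$ diverges in probability by Chebyshev's inequality, while both variance estimators are $O_p(N)$. So the coverage tends to zero. □
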